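\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dm}{d_{min}}
\newcommand{\dM}{d_{max}}
\newcommand{\uw}{\underline{w}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Limits of Step-Size Selection for a Class of Exact First-Order Distributed Methods on Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent DIGing and the unified EXTRA converge linearly on jointly connected networks when their uncoordinated, time-varying step sizes stay between suitable safeguards $\dm$ and $\dM$. We show that no rule for selecting the step sizes makes these safeguards independent of the network, provided that $\dM<2/L$. Take any $L$-smooth strongly convex local costs without a common minimizer, any connected graph with at least three nodes, any initial point, and any $0<\dm\le\dM<2/L$. We construct a periodic gossip sequence on this graph for which both methods diverge exponentially under every choice of step sizes in $[\dm,\dM]$. The construction makes the methods perform alternating minimization of a dual function backward in time. For a fixed problem and $\dM\le1/L$, a period $m$ of order $1/\dm$ suffices. This order is optimal: for a fixed number of nodes and doubly stochastic weights whose nonzero and diagonal entries are bounded below, every choice of step sizes converges linearly once $\dM\le c/m$, whatever the ratio $\dM/\dm$. Earlier guarantees for general jointly connected networks require step sizes of order $1/m^2$. We also give a three-node averaging problem on which the distributed spectral gradient method diverges without safeguards, and with any safeguards that admit the unit step.
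\end{abstract}

\section{Introduction}
Consider $n$ agents that cooperate to solve
\begin{equation}\label{problem}
\min_{y\in\R^d} f(y),\qquad f(y)=\sum_{i=1}^n f_i(y),
\end{equation}
where only agent $i$ knows $f_i$ and messages travel over links that change with time. Exact first-order methods such as EXTRA \cite{extra} and DIGing \cite{diging,quli} reach the solution of \eqref{problem} with step sizes that do not vanish. Jakoveti\'c \cite{unif} embeds both in a family with a matrix parameter, whose members include the unified EXTRA and the unified DIGing. Step sizes that differ across nodes are treated in \cite{nosu,frost}. Rules that adapt the step sizes along the iterations are proposed for static networks in \cite{dsg,adgt,wang}; the first of these is a spectral (Barzilai--Borwein) rule.

Our starting point is the work of Malaspina, Jakoveti\'c and Kreji\'c \cite{mjk}. They consider the family of \cite{unif} on weight-balanced networks that are jointly connected over windows of $m$ iterations. They prove that there are safeguards $\dm<\dM$ for which arbitrary step sizes in $[\dm,\dM]$ give R-linear convergence. These safeguards depend on the network, and the proof needs $\dM/\dm$ close to one. Their simulations indicate that much more might hold, especially for the spectral rule. The suggestions are that the spread of the step sizes need not be bounded, that $\dm$ can be a universal small number such as $10^{-8}$, and that $\dM$ can be set from a rough estimate of the smoothness constant $L$. This raises the question of how much of the dependence on the network a good step-size rule can remove.

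The known bounds leave this question open. The sufficient step size of \cite{diging} is of order $1/m^2$, and so are those in the recent analyses \cite{algh,song} of closely related gradient-tracking recursions. Order $1/m$ is known for schemes built around a regular schedule of local steps \cite{fedlin,kgt}. On the negative side, EXTRA can diverge on time-varying networks \cite{svl}, and exact worst-case rates of DIGing on static networks are computed in \cite{tian}. The closest lower bound that we know is in \cite{fedlin}, where a designed quadratic instance forces the step size of a federated tracking method to be inversely proportional to the number of local steps. These negative results concern constant step sizes and worst-case costs. They do not exclude that an adaptive rule escapes the instability, or that most problems do not exhibit it.

The contributions of this paper are as follows.
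\begin{itemize}
\item We prove a lower bound that holds for all step-size rules and for each individual problem (Theorem~\ref{thm:div}). It requires smooth strongly convex local costs without a common minimizer, a connected graph with $n\ge3$ nodes, and $0<\dm\le\dM<2/L$. For a given initial point, one periodic gossip sequence then makes DIGing and the unified EXTRA diverge for all step sizes in $[\dm,\dM]$. This includes step sizes chosen centrally with knowledge of the future.
\item We prove that, when the weights are bounded below, the whole family converges R-linearly if $\dM\le c/m$, with an explicit $c$ and no condition on $\dM/\dm$ (Theorem~\ref{thm:conv}). For a fixed problem as above and $\dM\le1/L$, every rule therefore works below $c/m$ and none works above $C/m$ (Corollary~\ref{cor}). The order in $m$ is sharp; the constants are not.
\item We show that the spectral rule of \cite{dsg} diverges for almost all three-node averaging problems on a network with $m=5$, for any safeguards that admit the unit step and also without safeguards (Proposition~\ref{prop:spec}).
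\item Two examples with two nodes extend the lower bound to an arbitrary bounded matrix parameter, which covers the unified DIGing (Proposition~\ref{prop:B}), and to DIGing with no upper safeguard (Proposition~\ref{prop:noupper}).
\end{itemize}
Thus the first of the three suggestions of \cite{mjk} is correct once $\dM$ is small enough, while the other two fail as guarantees over jointly connected networks.

Technically, the lower bound rests on one observation. After a long interval without communication, two consecutive exchanges change the dual variable by an amount that hardly depends on the step sizes. We arrange such pairs of exchanges so that they undo steps of alternating minimization on a dual function. Alternating minimization converges linearly on smooth strongly convex functions \cite{beck}, so one expects its reversal to diverge for all of them. The upper bound uses the fact that the total movement of an averaging process is bounded independently of $m$, a principle that we take from \cite{chazelle,ht}.

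Section 2 fixes the assumptions and the methods. Section 3 proves the two theorems. Section 4 contains the examples, and Section 5 lists what remains open.

\section{The Model and the Class of Methods}
We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of $\R^d$ and $\R^{nd}$. For $x=(x_1,\dots,x_n)\in\R^{nd}$ we put $F(x)=\sum_if_i(x_i)$ and $\bar x=\frac1n\sum_ix_i$. The vector of $n\ge2$ ones is $e$, and $J=\frac1nee^T$. An $n\times n$ matrix acts on $\R^{nd}$ blockwise. The solution of \eqref{problem} is $y^*$, and $x^*=(y^*,\dots,y^*)$.

\medskip\noindent{\bf Assumption A1.} Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i(y)\preceq LI$ for all $y$, where $0<\mu\le L$. We put $\kappa=L/\mu$.

\medskip\noindent{\bf Assumption A2.} Each $W^k$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $\uw\in(0,\frac12]$. The union of the directed graphs of any $m$ consecutive matrices is strongly connected.

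\begin{rmk}
In \cite{mjk}, $\mu$ and $L$ denote sums over the nodes, and individual costs may be merely convex. Assumption A2 is the joint connectivity condition of \cite[Remark 2.1]{mjk}. It implies the window contraction
\begin{equation}\label{window}
\|W^{k+m-1}\cdots W^k-J\|_2\le\nu<1\quad\text{for all }k,
\end{equation}
under which the analyses in \cite{diging,mjk,algh} are carried out.
\end{rmk}

For an edge $\{i,j\}$ of an undirected graph $G$, let $P_{ij}$ be the matrix that replaces the entries $i$ and $j$ by their mean. It is the Metropolis matrix of that single edge, and it is an orthogonal projection. An iteration with $W^k=I$ is called \emph{silent}. A \emph{gossip sequence of period $m$ on $G$} is an $m$-periodic sequence of matrices $I$ and $P_{ij}$ that uses every edge of $G$. If $G$ is connected, such a sequence satisfies A2 with $\uw=\frac12$.

The methods of \cite{mjk} start from $x^0\in\R^{nd}$ and $u^0=0$ and iterate
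\begin{equation}\label{it}
\begin{cases}
x^{k+1}=W^kx^k-D^kz^k,\qquad z^k=u^k+\nabla F(x^k),\\
u^{k+1}=u^k+(W^k-I)(z^k-B^kx^k),
\end{cases}
\end{equation}
where $D^k=\operatorname{diag}(d_1^k,\dots,d_n^k)$ contains the step sizes.

\medskip\noindent{\bf Assumption A3.} The vector $B^ke$ is a multiple of $e$, and the absolute row and column sums of $B^k$ are at most $b$.

\medskip The choices $B^k=0$, $B^k=bW^k$ and $B^k=bI$ satisfy A3. They give DIGing, the unified EXTRA and the unified DIGing, respectively. On a gossip sequence the first two coincide, because $(W^k-I)W^k=0$.

A \emph{step-size rule} is any procedure that produces numbers $d_i^k\in[\dm,\dM]$. Our theorems quantify over all such sequences, so the information available to the rule plays no role. One example is a local line search whose result is clipped to $[\dm,\dM]$. Another is the spectral rule of \cite{dsg}, which in the form used in \cite{mjk} is $d_i^k=1/\sigma_i^k$ with
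\begin{equation}\label{spectral}
\sigma_i^k=\mathcal P\Bigg(\frac{s_i^Ty_i}{s_i^Ts_i}+\sigma_i^{k-1}\sum_{j=1}^nw_{ij}^k\Big(1-\frac{s_i^Ts_j}{s_i^Ts_i}\Big)\Bigg).
\end{equation}
Here $s_i=x_i^k-x_i^{k-1}$, $y_i=\nabla f_i(x_i^k)-\nabla f_i(x_i^{k-1})$, and $\mathcal P$ is the projection onto $[1/\dM,1/\dm]$.

For $0<\dm\le\dM<2/L$ we define
\begin{equation}\label{delta}
\delta=\min\{\mu\dm,\ 2-L\dM\}\in(0,1].
\end{equation}
If $\dM\le2/(L+\mu)$, then $\delta=\mu\dm$. In a silent iteration $u^{k+1}=u^k$ and $z_i^{k+1}=(I-d_i^kH)z_i^k$, where $H$ is an average of Hessians of $f_i$. Hence, for any step sizes in $[\dm,\dM]$,
\begin{equation}\label{silent}
W^k=I\quad\Longrightarrow\quad u^{k+1}=u^k,\qquad\|z^{k+1}\|\le(1-\delta)\|z^k\|.
\end{equation}

\section{Divergence and Convergence Analysis}
We begin with the lower bound. Up to the end of the proof of Theorem~\ref{thm:div}, A1 holds, $G=(\{1,\dots,n\},E)$ is connected, $n\ge3$, and the $f_i$ have no common minimizer. Also, $B^k$ is a multiple of $W^k$, and the step sizes lie in $[\dm,\dM]\subset(0,2/L)$.

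Some edge joins two nodes with different minimizers. Extend it to a path on three nodes, labelled $1,2,3$ in this order, and let $\hat y$ minimize $f_1+f_2+f_3$. The three gradients at $\hat y$ sum to zero and do not all vanish, so at least two are nonzero. Reversing the path if necessary, we have $\nabla f_1(\hat y)\ne0$.

After a translation, $\hat y=0$. Dividing $f_i$, $u^k$ and $B^k$ by $\mu$ and multiplying the step sizes by $\mu$ changes neither $x^k$ nor $\delta$. We may thus take $\mu=1$ and $L=\kappa$. Define
\[
\varphi_i(y)=f_i(y)-f_i(0)-\nabla f_i(0)^Ty,\qquad g_i=\nabla\varphi_i,\qquad p^k=-u^k-\nabla F(0),
\]
and $g(x)=(g_1(x_1),\dots,g_n(x_n))$. The map $g$ is a $\kappa$-Lipschitz bijection with a $1$-Lipschitz inverse, and $g(0)=0$. On a gossip sequence, \eqref{it} becomes
\begin{equation}\label{itp}
x^{k+1}=W^kx^k-D^kz^k,\qquad p^{k+1}=p^k+(I-W^k)z^k,\qquad z^k=g(x^k)-p^k,
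\end{equation}
with $p_1^0+p_2^0+p_3^0=0$ and $p_1^0\ne0$.

The network is assembled from \emph{blocks}. A block of type $(P,P')$ consists of at least $N$ silent iterations, followed by one iteration with matrix $P$ and one with matrix $P'$. The moment just before $P$ is applied is the \emph{checkpoint} of the block. One period consists of
\begin{enumerate}
\item one block of type $(P_{ij},I)$ for each edge $\{i,j\}\in E$;
\item then $R$ blocks of type $(P_{12},P_{23})$;
\item then $R$ blocks of type $(P_{23},P_{12})$.
\end{enumerate}
The integer $R$ is chosen below. There are $M=|E|+2R$ blocks. Given $m\ge3M$, we take $N=\lfloor m/M\rfloor-2$ and add silent iterations to the first block so that the period is $m$. We put $\varepsilon=(1-\delta)^N$ and
\[
T_{P,P'}(p)=P'p+(I-P')\,g\big(Pg^{-1}(p)\big).
\]
The map $T_{P,P'}$ is $2\kappa$-Lipschitz and does not involve the step sizes.

\begin{lemma}\label{lem:block}
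Let $p,z$ be the values at the checkpoint of a block of type $(P,P')$, and let $p^+,z^+$ be those at the next checkpoint. With $\Lambda=25\kappa^2$,
\[
\|p^+-T_{P,P'}(p)\|\le5\kappa\|z\|,\qquad \|z^+\|\le\varepsilon\Lambda(\|p\|+\|z\|),
\]
and $\|p^+\|+\|z^+\|\le\Lambda(\|p\|+\|z\|)$.
\end{lemma}
\begin{proof}
Since $g(x)=p+z$, we have $\|x-g^{-1}(p)\|\le\|z\|$. Let $x',p',z'$ be the values after $P$ is applied. Then $\|p'-p\|\le\|z\|$ and $\|x'-Pg^{-1}(p)\|\le(1+\dM)\|z\|$. As $\kappa\dM<2$,
\[
\big\|z'-\big(g(Pg^{-1}(p))-p\big)\big\|\le(\kappa+3)\|z\|.
\]
Silent iterations do not change $p$, so $p^+=p'+(I-P')z'$. This gives the first bound, with the constant $\kappa+4\le5\kappa$.

In any iteration, $z^{k+1}=W^kz^k+g(x^{k+1})-g(x^k)$, so $\|z^{k+1}\|\le3\|z^k\|+\kappa\|x^k\|$. Moreover, $\|x^k\|$ and $\|p^{k+1}\|$ are at most $\|p^k\|+\|z^k\|$. Hence one iteration multiplies $\|p\|+\|z\|$ by at most $5\kappa$. Applying this twice and then using \eqref{silent} gives the other two bounds.
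\end{proof}

The map $T_{P,I}$ is the identity. Put $T_1=T_{P_{12},P_{23}}$ and $T_3=T_{P_{23},P_{12}}$. With $\xi=g^{-1}(p)$, the map $T_1$ makes the replacement
\begin{equation}\label{T1}
p_2\ \longmapsto\ \tfrac12g_2(\xi_2)+\tfrac12g_2\Big(\frac{\xi_1+\xi_2}2\Big),
\end{equation}
adjusts $p_3$ so that $p_2+p_3$ is preserved, and changes nothing else. Let $S_1$ be defined in the same way with the replacement $p_2\mapsto g_2(\xi_1)$. Thus $S_1$ makes node 2 agree with node 1 and charges the difference to node 3. Exchanging the roles of nodes 1 and 3 turns $T_1$ into $T_3$ and defines $S_3$.

The maps $S_1$ and $S_3$ fix the origin and have Lipschitz constant at most $\sqrt2(1+\kappa)\le3\kappa$. Hence $S=S_3\circ S_1$ is $9\kappa^2$-Lipschitz. Below, $\psi^*$ denotes the convex conjugate of $\psi$.

\begin{lemma}\label{lem:limit}
For $j\in\{1,3\}$ and all $p$, we have $\|T_j^R(p)-S_j(p)\|\le\eta_R\|p\|$, where $\eta_R=2\kappa\big(1-\frac3{8\kappa}\big)^{R/2}$.
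\end{lemma}
\begin{proof}
By symmetry let $j=1$. The point $\xi_1$ is the same for all iterates of $T_1$. Put
\[
\psi(y)=\varphi_2(\xi_1+y)-\varphi_2(\xi_1)-g_2(\xi_1)^Ty.
\]
With $y=\xi_2-\xi_1$ and $\pi=p_2-g_2(\xi_1)=\nabla\psi(y)$, the update \eqref{T1} reads $\pi^+=\frac12\pi+\frac12\nabla\psi(y/2)$. From $\psi^*(\nabla\psi(y))=y^T\nabla\psi(y)-\psi(y)$ we obtain
\[
\frac{d}{dt}\psi^*(\nabla\psi(ty))=t\,y^T\nabla^2\psi(ty)\,y\in\big[t|y|^2,\ \kappa t|y|^2\big]\qquad(t\ge0).
\]
Integration gives $\psi^*(\pi)\le\frac\kappa2|y|^2$ and
\[
\psi^*(\nabla\psi(y/2))\le\psi^*(\pi)-\tfrac38|y|^2\le\big(1-\tfrac3{4\kappa}\big)\psi^*(\pi).
\]
By convexity, $\psi^*(\pi^+)\le(1-\frac3{8\kappa})\psi^*(\pi)$. Initially $|y|\le|p_1|+|p_2|$, so $\psi^*(\pi)\le\kappa\|p\|^2$. Since $|\pi|^2\le2\kappa\psi^*(\pi)$, the value $\pi_R$ after $R$ updates satisfies $|\pi_R|^2\le2\kappa^2(1-\frac3{8\kappa})^R\|p\|^2$. Finally, $\|T_1^R(p)-S_1(p)\|=\sqrt2\,|\pi_R|$.
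\end{proof}

Let $V(p)=\sum_{i=1}^3\varphi_i^*(p_i)$. On the subspace $p_1+p_2+p_3=0$, this is the dual objective of the problem of the first three nodes. Its partial minimum is
\[
U(a)=\min\{V(p):\ p_1=a,\ p_2+p_3=-a\}=\varphi_1^*(a)+(\varphi_2+\varphi_3)^*(-a),
\]
and the minimum is attained when $g_2^{-1}(p_2)=g_3^{-1}(p_3)$. We have $U(0)=0$ and $U(a)\ge\frac3{4\kappa}|a|^2$. Also, $\nabla U$ is $\frac32$-Lipschitz, so $|\nabla U|^2\le3U$. Consequently the function $v(p)=\sqrt{U(p_1)}$ is $1$-Lipschitz, and
\begin{equation}\label{vbounds}
v(p)\le|p_1|\le2\sqrt\kappa\,v(p).
\end{equation}

The next lemma is the source of the divergence. Its proof shows that $S_1(p)$ is obtained from $S(p)$ by minimizing $V$ with $p_3$ and $p_1+p_2$ held fixed. In this sense $S_3$ reverses a step of alternating minimization.

\begin{lemma}\label{lem:expand}
If $p_1+p_2+p_3=0$, then $v(S(p))\ge\sqrt{1+1/\kappa}\ v(p)$.
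\end{lemma}
\begin{proof}
Put $q=S_1(p)$ and $q'=S_3(q)$. The first three components of $\xi=g^{-1}(q)$ and $\xi'=g^{-1}(q')$ have the forms $(y,y,y')$ and $(y'',y',y')$. Since $q_1=p_1$, we have $U(p_1)\le V(q)$. Since $\xi'_2=\xi'_3$, we have $U(q_1')=V(q')$. For each $i$,
\[
\varphi_i^*(q_i')-\varphi_i^*(q_i)-\xi_i^T(q_i'-q_i)=\varphi_i(\xi_i)-\varphi_i(\xi_i')-g_i(\xi_i')^T(\xi_i-\xi_i')\ge\tfrac12|\xi_i-\xi_i'|^2.
\]
Add these inequalities for $i=1,2$. The linear terms cancel, because $\xi_1=\xi_2$ and $q_1'+q_2'=q_1+q_2$. As $q_3'=q_3$, we get
\[
V(q')-V(q)\ge\tfrac12|y-y'|^2.
\]
On the other hand, $q_1+q_2=-q_3$, each $\varphi_i$ is nonnegative, and $\varphi_3(y')\ge|q_3|^2/(2\kappa)$ by smoothness. Hence
\[
V(q)=\sum_{i=1}^3\big(q_i^T\xi_i-\varphi_i(\xi_i)\big)\le q_3^T(y'-y)-\frac{|q_3|^2}{2\kappa}\le\frac\kappa2|y-y'|^2.
\]
Therefore $V(q')\ge(1+1/\kappa)V(q)$.
\end{proof}

\begin{lemma}\label{lem:period}
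For all $K\ge1$ and $\eta\in(0,1)$ there are an integer $R$ and numbers $\zeta,\varepsilon_0\in(0,\frac12]$, depending only on $K,\eta,\kappa$ and $|E|$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$, and that $\|p\|\le K\alpha$ and $\|z\|\le\zeta\alpha$ at the first checkpoint of a period, for some $\alpha>0$. Then, at the first checkpoint of the next period,
\[
\|p^+-S(p)\|\le\eta\alpha,\qquad\|z^+\|\le\zeta\alpha.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:limit},
\[
\|T_3^R(T_1^R(p))-S(p)\|\le\eta_R\|T_1^R(p)\|+3\kappa\eta_R\|p\|\le\eta_R(6\kappa+\eta_R)K\alpha.
\]
Choose $R$ so that the right-hand side is at most $\eta\alpha/2$. This fixes $M$. Put
\[
\zeta=\frac{\eta}{10\kappa M(2\kappa)^M},\qquad\varepsilon_0=\frac{\zeta}{(K+1)\Lambda^M}.
\]
By Lemma~\ref{lem:block}, $\|z\|\le\varepsilon\Lambda^M(K+1)\alpha\le\zeta\alpha$ at each of the next $M$ checkpoints. Each block therefore differs from its map $T_{P,P'}$ by at most $5\kappa\zeta\alpha$. These maps are $2\kappa$-Lipschitz, and their composition over one period is $T_3^R\circ T_1^R$. Hence
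\[
\|p^+-T_3^R(T_1^R(p))\|\le M(2\kappa)^M\,5\kappa\zeta\alpha=\eta\alpha/2.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:div}
Let A1 hold, and suppose that the $f_i$ have no common minimizer. Let $G$ be a connected graph on the $n\ge3$ nodes, and let $X\subset\R^{nd}$ be bounded. There is a constant $C$, and for each integer $m\ge C$ a gossip sequence of period $m$ on $G$, with the following property.

Let $x^0\in X$, let each $B^k$ be a multiple of $W^k$ (possibly zero), and let $0<\dm\le\dM<2/L$ be such that $m\delta\ge C$, with $\delta$ as in \eqref{delta}. Then, for \emph{every} choice of step sizes $d_i^k\in[\dm,\dM]$, the iterates of \eqref{it} satisfy
\[
\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\Big(1+\frac1{4\kappa}\Big)^{1/m}>1.
\]
\end{thm}
\begin{proof}
Let $v_0=v(p^0)$, which is positive because $p_1^0\neq0$. Set
\[
K=9\kappa^2\Big(6\sqrt\kappa+\frac{\|p^0\|}{v_0}\Big)+1,\qquad\beta=\frac1{80\kappa^3},\qquad\eta=\frac\beta{4\kappa},
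\]
and take $R,\zeta,\varepsilon_0$ from Lemma~\ref{lem:period}. Choose $\varepsilon_1\in(0,\varepsilon_0]$ with $\varepsilon_1\|\nabla F(x^0)\|\le\zeta v_0$ for all $x^0\in X$. Let $C=M(3+\ln(1/\varepsilon_1))$. Since $\delta N\ge\delta m/M-3$, the condition $m\delta\ge C$ gives $\varepsilon\le\varepsilon_1$.

Consider the affine subspace
\[
\mathcal A=\{p:\ p_1+p_2+p_3=0,\ \ p_j=p_j^0\text{ for all }j>3\}.
\]
It contains $p^0$. The vector $S(p)-p$ is always parallel to $\mathcal A$, so $S$ preserves the distance to $\mathcal A$. Let $x^{(t)},p^{(t)},z^{(t)}$ be the values at the first checkpoint of period $t=0,1,\dots$, and put $v_t=v(p^{(t)})$. We prove by induction that
\begin{equation}\label{ind}
\begin{gathered}
v_t\ge\Big(1+\frac1{4\kappa}\Big)^tv_0,\qquad\dist(p^{(t)},\mathcal A)\le\beta v_t,\\
\|p^{(t)}\|\le Kv_t,\qquad\|z^{(t)}\|\le\zeta v_t.
\end{gathered}
\end{equation}
For $t=0$, \eqref{silent} gives $p^{(0)}=p^0$ and $\|z^{(0)}\|\le\varepsilon\|\nabla F(x^0)\|$, so \eqref{ind} holds.

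Assume \eqref{ind} for $t$, and let $\hat p$ be the projection of $p^{(t)}$ onto $\mathcal A$. Lemma~\ref{lem:period} with $\alpha=v_t$ gives
\begin{equation}\label{near}
\|p^{(t+1)}-S(p^{(t)})\|\le\eta v_t,\qquad\|p^{(t+1)}-S(\hat p)\|\le(\eta+9\kappa^2\beta)v_t.
\end{equation}
We have $v(\hat p)\ge(1-\beta)v_t$ and $\sqrt{1+1/\kappa}\ge1+\frac2{5\kappa}$. By Lemma~\ref{lem:expand},
\[
v_{t+1}\ge\Big[\Big(1+\frac2{5\kappa}\Big)(1-\beta)-\eta-9\kappa^2\beta\Big]v_t\ge\Big(1+\frac2{5\kappa}-11\kappa^2\beta\Big)v_t\ge\Big(1+\frac1{4\kappa}\Big)v_t.
\]
By the first inequality in \eqref{near},
\[
\dist(p^{(t+1)},\mathcal A)\le(\beta+\eta)v_t=\beta\Big(1+\frac1{4\kappa}\Big)v_t\le\beta v_{t+1}.
\]
Next, $S$ depends on $p_2$ and $p_3$ only through their sum. Thus $S(\hat p)$ is also the image of $(\hat p_1,-\hat p_1,0,p_4^0,\dots,p_n^0)$. Using \eqref{vbounds}, $v(\hat p)\le2v_t$ and $v_t\ge v_0$, we get
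\[
\|S(\hat p)\|\le9\kappa^2\big(\sqrt2\,|\hat p_1|+\|p^0\|\big)\le(K-1)v_t.
\]
With \eqref{near} this gives $\|p^{(t+1)}\|\le Kv_t\le Kv_{t+1}$. Lemma~\ref{lem:period} also gives $\|z^{(t+1)}\|\le\zeta v_t\le\zeta v_{t+1}$, which completes the induction.

Finally, $\kappa\|x^{(t)}\|\ge\|p^{(t)}\|-\|z^{(t)}\|\ge v_t/2$. The checkpoints in question are $m$ iterations apart, and the claim follows from \eqref{ind}.
\end{proof}

Some hypothesis on the minimizers is necessary. If the $f_i$ have a common minimizer and $x^0=x^*$, the method never moves.

We turn to the upper bound. For $\pi\in\R^n$ let $Q(\pi)=\sum_{i<j}|\pi_i-\pi_j|$. Part (i) of the next lemma is a quantitative form of the bounded-movement results in \cite{chazelle,ht}. Part (ii) is an $\ell_1$ analogue of the mixing bound in \cite{noot}.

\begin{lemma}\label{lem:gini}
Let A2 hold and let $\pi\in\R^n$.
\begin{itemize}
\item[(i)] If $W=(W^k)^T$, then $\uw\|W\pi-\pi\|_1\le Q(\pi)-Q(W\pi)$.
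\item[(ii)] If $\Phi=(W^{k+m-1}\cdots W^k)^T$, then $Q(\Phi\pi)\le(1-4\uw/n^2)\,Q(\pi)$.
\end{itemize}
\end{lemma}
\begin{proof}
Up to a multiple of $e$, the vector $\pi$ is a nonnegative combination of the indicator vectors of its upper level sets, and $Q$ is additive along this decomposition. Each claim says that a seminorm vanishing on $e$ is at most a multiple of $Q$. It therefore suffices to treat the indicator $\pi$ of a set $A$ of size $r$, with $0<r<n$.

Let $y=W\pi$. Then $y\in[0,1]^n$ and $\sum_iy_i=r$. From $|y_i-y_j|\le y_i(1-y_j)+y_j(1-y_i)$ we get
\begin{equation}\label{drop}
Q(y)\le r(n-r)-\sum_iy_i(1-y_i)=Q(\pi)-\sum_iy_i(1-y_i).
\end{equation}
We have $y_i\ge\uw$ on $A$ and $1-y_i\ge\uw$ outside $A$. Hence $y_i(1-y_i)\ge\uw|y_i-\pi_i|$, which proves (i).

For (ii), note that a factor of $\Phi$ with no link between $A$ and its complement fixes $\pi$. Let $W$ be the first factor applied that has such a link. By double stochasticity it has links in both directions, so at least two entries of $y=W\pi$ lie in $[\uw,1-\uw]$. By \eqref{drop}, $Q$ decreases by at least $2\uw(1-\uw)\ge\uw\ge4\uw Q(\pi)/n^2$. By (i), the remaining factors do not increase $Q$.
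\end{proof}

Write $\|x\|_\infty=\max_i|x_i|$, $\tilde x^k=x^k-Jx^k$ and $\bar g^k=\frac1n\nabla f(\bar x^k)$. Define
\[
\gamma=\frac{\uw}{mn^2},\qquad\theta=\Big(1-\frac{4\uw}{n^2}\Big)^{1/(2m)},\qquad\Gamma=\frac{18n(L+b)}{\uw}.
\]
Then $\theta^{2m}\ge\frac12$ and $2^{-1/2}\le\theta\le1-2\gamma$. We record the recent steps through
\[
\omega_k=\sum_{j=0}^k\theta^{k-j}\tau_j,
\]
where $\tau_{j+1}=\|D^jz^j\|_\infty$ and $\tau_0=\max\{\|x^0\|_\infty,\ \|u^0+\nabla F(Jx^0)\|_\infty/L\}$. The point of the next lemma is that $\Gamma$ does not depend on $m$.

\begin{lemma}\label{lem:track}
Under A1--A3, $\|\tilde x^k\|_\infty\le4\omega_k$ and $\max_i|z_i^k-\bar g^k|\le\Gamma\omega_k$.
\end{lemma}
\begin{proof}
Let $\Phi(k,l)=W^{k-1}\cdots W^l$, with $\Phi(k,k)=I$. Fix $k$ and $i$, and let $\pi^l$ be the transpose of row $i$ of $\Phi(k,l)$. Then $\pi^l=(W^l)^T\pi^{l+1}$ and $Q(\pi^k)=n-1$. Lemma~\ref{lem:gini} gives $Q(\pi^l)\le2n\theta^{2(k-l)}$. Since $\|\pi^l-e/n\|_1\le\frac2nQ(\pi^l)$, the absolute row sums of $\Phi(k,l)-J$ are at most $4\theta^{2(k-l)}$. Unrolling \eqref{it}, we obtain
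\begin{equation}\label{xt}
\|\tilde x^l\|_\infty\le4\sum_{j=0}^l\theta^{2(l-j)}\tau_j\le4\omega_l .
\end{equation}

Put $\ell_l=\|\pi^l-\pi^{l+1}\|_1$. By Lemma~\ref{lem:gini}(i), $\sum_{l<t}\ell_l\le Q(\pi^t)/\uw$ for every $t\le k$. For $j<k$, splitting the following sum at $t=\lceil(k+j)/2\rceil$ gives
\begin{equation}\label{split}
\sum_{l=j}^{k-1}\ell_l\,\theta^{2(l-j)}\le\frac{2n}{\uw}\theta^{2(k-t)}+\frac n{\uw}\theta^{k-j}\le\frac{4n}{\uw}\theta^{k-j},
\end{equation}
because $2(k-t)\ge k-j-1$ and $2/\theta\le3$.

Now let $h^k=u^k+\nabla F(Jx^k)$. Since $Ju^k=0$, every component of $Jh^k$ equals $\bar g^k$. By A3, $(W^k-I)B^kJ=0$, and so
\[
h^{k+1}=W^kh^k+(W^k-I)c^k+r^{k+1},
\]
where
\[
c^k=\nabla F(x^k)-\nabla F(Jx^k)-B^k\tilde x^k,\qquad r^{k+1}=\nabla F(Jx^{k+1})-\nabla F(Jx^k).
\]
With $r^0=h^0$, we have $\|r^j\|_\infty\le L\tau_j$ and $\|c^l\|_\infty\le(L+b)\|\tilde x^l\|_\infty$. Unrolling the recursion,
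\[
(I-J)h^k=\sum_{j=0}^k(\Phi(k,j)-J)r^j+\sum_{l=0}^{k-1}\Phi(k,l+1)(W^l-I)c^l.
\]
The first sum has $\|\cdot\|_\infty$-norm at most $4L\omega_k$. Row $i$ of $\Phi(k,l+1)(W^l-I)$ is $(\pi^l-\pi^{l+1})^T$. By \eqref{xt} and \eqref{split}, component $i$ of the second sum therefore has norm at most $16n(L+b)\omega_k/\uw$. Finally, $\|z^k-h^k\|_\infty\le4L\omega_k$. The three bounds add up to at most $\Gamma\omega_k$, since $n/\uw\ge4$.
\end{proof}

\begin{thm}\label{thm:conv}
Let A1--A3 hold, and let $0\le d_i^k\le\dM$, where
\[
0<\dM\le\frac{\uw^2}{36\,n^{7/2}(L+b)\,m}.
\]
Put $\bar d^k=\frac1n\sum_id_i^k$. For each $x^0$ there is a constant $c_0$ such that
\[
\|x^k-x^*\|^2\le c_0\prod_{j<k}\Big(1-\frac{\mu\bar d^j}2\Big)\qquad\text{for all }k.
\]
In particular, the convergence is R-linear if $d_i^k\ge\dm>0$, for any ratio $\dM/\dm$.
\end{thm}
\begin{proof}
The hypothesis says that $\dM\le\gamma/(2\sqrt n\,\Gamma)$. In particular $\Gamma\dM\le\gamma$ and $\mu\dM\le L\dM\le\gamma$. Let $\hat d^k=\max_id_i^k$. By Lemma~\ref{lem:track},
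\[
\omega_{k+1}\le\theta\omega_k+\hat d^k(|\bar g^k|+\Gamma\omega_k)\le(1-\gamma)\omega_k+\hat d^k|\bar g^k|.
\]
Convexity of the square and the bound $(\hat d^k)^2\le n\dM\bar d^k$ give
\begin{equation}\label{om}
\omega_{k+1}^2\le(1-\gamma)\omega_k^2+\frac{n\dM}\gamma\,\bar d^k|\bar g^k|^2.
\end{equation}
By the same lemma, $\bar x^{k+1}=\bar x^k-\bar d^k(\bar g^k+\epsilon^k)$ with $|\epsilon^k|\le\Gamma\omega_k$. Let $\Delta_k=(f(\bar x^k)-f(y^*))/n$. Since $f/n$ is $L$-smooth and $L\bar d^k\le1$,
\begin{equation}\label{desc}
\Delta_{k+1}\le\Delta_k-\frac{\bar d^k}2|\bar g^k|^2+\frac{\dM\Gamma^2}2\omega_k^2.
\end{equation}
Multiply \eqref{om} by $a=\dM\Gamma^2/\gamma$ and add it to \eqref{desc}. As $an\dM/\gamma\le\frac14$ and $|\bar g^k|^2\ge2\mu\Delta_k$,
\[
\Delta_{k+1}+a\omega_{k+1}^2\le\Delta_k-\frac{\bar d^k}4|\bar g^k|^2+\Big(1-\frac\gamma2\Big)a\omega_k^2\le\Big(1-\frac{\mu\bar d^k}2\Big)(\Delta_k+a\omega_k^2).
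\]
The claim follows from $|\bar x^k-y^*|^2\le2\Delta_k/\mu$ and $\|\tilde x^k\|_\infty\le4\omega_k$.
\end{proof}

The two theorems together determine the critical order of the safeguards for each individual problem.

\begin{cor}\label{cor}
Fix costs and a graph as in Theorem~\ref{thm:div}, an initial point, and $\uw\in(0,\frac12]$. Let $B^k=bW^k$ with a fixed $b\ge0$. There are constants $c,C'>0$ such that, for all $m$ and all $0<\dm\le\dM\le2/(L+\mu)$:
\begin{itemize}
\item[(i)] if $\dM\le c/m$, every step-size rule converges R-linearly on every network that satisfies A2;
\item[(ii)] if $\dm\ge C'/m$, there is one network satisfying A2 on which every step-size rule diverges.
\end{itemize}
\end{cor}
\begin{proof}
Part (i) is Theorem~\ref{thm:conv}. Part (ii) is Theorem~\ref{thm:div} with $C'=C/\mu$, since $\delta=\mu\dm\le1$.
\end{proof}

The proof of Theorem~\ref{thm:conv} uses the initialization only through $Ju^0=0$, so the theorem can be applied from any iteration on. This settles the case of unknown $m$ for a common nonincreasing step size $d^k$ with $d^0<2/L$ and $\sum_kd^k=\infty$. For a problem as in Corollary~\ref{cor}, such a schedule converges on all networks that satisfy A2 for some $m$ if and only if $d^k\to0$.

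\section{Analytical Studies of Robustness}
We now examine three situations that Theorem~\ref{thm:div} leaves out: the spectral rule with large safeguards, other matrices $B^k$, and unbounded step sizes. In all three examples $d=1$. The first and the third use the averaging problem
\begin{equation}\label{avg}
f_i(y)=\tfrac12(y-a_i)^2,\qquad a\in\R^n.
\end{equation}

For \eqref{avg} on complete graphs, and with a special initialization, \cite[Lemma 4]{mjk} shows that the spectral rule converges without an upper bound on the step sizes. This does not extend to jointly connected networks. Below we allow $\mathcal P$ in \eqref{spectral} to be the identity. At $k=0$, and whenever the rule requires a division by zero, a node may use any nonzero step size.

\begin{prop}\label{prop:spec}
Consider \eqref{avg} with $n=3$, let $B^k$ be a multiple of $W^k$, and let $W^k$ repeat the pattern
\[
I,\ I,\ P_{12},\ P_{23},\ I,\ I,\ P_{23},\ P_{12},
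\]
which satisfies A2 with $m=5$. Use the rule \eqref{spectral}, either without safeguards or with $\dm\le1\le\dM$. If $a_3-a_2\ne\frac{1+\sqrt{13}}4(a_1-a_2)$, then for every $x^0$ the sequence $\|x^{8t+2}-x^*\|$ grows like $\big(\frac{7+\sqrt{13}}8\big)^t$, where $\frac{7+\sqrt{13}}8>1.32$.
\end{prop}
\begin{proof}
Let iterations $k-1$ and $k$ be silent. If $x_i^k\ne x_i^{k-1}$, then \eqref{spectral} gives $\sigma_i^k=1$, and so $z_i^{k+1}=(1-d_i^k)z_i^k=0$. Otherwise $z_i^{k-1}=0$, and again $z_i^{k+1}=0$. After each silent pair we thus have $z=0$, that is, $x=a-u$. In particular $x^2=a$.

Starting from $z=0$, an iteration with matrix $P$ leaves $u$ unchanged and produces $z=(P-I)x$. The next iteration, with matrix $P'$, adds $(P'-I)(P-I)x$ to $u$. After the following silent pair, $x$ has become $x-(I-P')(I-P)x$. The mean of $x$ stays equal to $y^*$. Over one period, the vector $(x_1-x_2,\ x_2-x_3)^T$ is multiplied by
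\[
\begin{pmatrix}1&1/2\\0&3/4\end{pmatrix}\begin{pmatrix}3/4&0\\1/2&1\end{pmatrix}=\begin{pmatrix}1&1/2\\3/8&3/4\end{pmatrix}.
\]
The eigenvalues are $(7\pm\sqrt{13})/8$. The condition on $a$ says that the initial vector is not in the eigenspace of the smaller one.
\end{proof}

Theorem~\ref{thm:div} cannot hold for the unified DIGing on every problem. For \eqref{avg} with $B^k=I$, the dual error $\tilde u^k=u^k+\nabla F(x^*)$ obeys $\tilde u^{k+1}=W^k\tilde u^k$; this decoupling motivates the parameter $B$ in \cite{unif}. If $\dM\le\uw$, then
\[
\|x^{k+1}-x^*\|_\infty\le(1-\dm)\|x^k-x^*\|_\infty+\dM\|\tilde u^k\|_\infty,
\]
and the method converges under A2 for every $m$.

The unified DIGing is nevertheless subject to a lower bound once the curvatures differ enough. In the next example, two consecutive rounds of exact averaging followed by silence reproduce approximately the unregularized DANE iteration \cite{dane}, whose behavior is known to depend on the similarity of the local Hessians. What the example adds is that neither the step sizes nor the matrices $B^k$ can prevent the instability.

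\begin{prop}\label{prop:B}
Let $n=2$, $f_1(y)=\frac{9\mu}2(y-a_1)^2$ and $f_2(y)=\frac\mu2(y-a_2)^2$ with $a_1\ne a_2$, and let $x^0=a$. Let $W^k=J$ if $k\equiv0,1\pmod m$, and $W^k=I$ otherwise. Suppose that $\dM\le1/(5\mu)$ and
\[
(m-2)\,\mu\dm\ge\ln\big(4(13+2b/\mu)^3\big).
\]
There is $c>0$ such that $\|x^{tm}-x^*\|\ge c\,(3/2)^t$ for all $t$, for all step sizes in $[\dm,\dM]$ and all matrices $B^k$ that satisfy A3.
\end{prop}
\begin{proof}
Normalize so that $\mu=1$ and $y^*=0$. Put $H=\operatorname{diag}(9,1)$, $\Lambda=13+2b$ and $p^k=-u^k-\nabla F(0)$. Then $Jp^k=0$, $z^k=Hx^k-p^k$, and
\begin{align*}
p^{k+1}&=p^k+(I-W^k)(z^k-B^kx^k)=W^kp^k+(I-W^k)(H-B^k)x^k,\\
z^{k+1}&=W^kz^k+H(x^{k+1}-x^k)+(I-W^k)B^kx^k.
\end{align*}
We have $\|B^k\|_2\le b$ and $\|x^k\|\le\|p^k\|+\|z^k\|$. Hence one iteration multiplies $\|p\|+\|z\|$ by at most $(1+b)+(12+b)=\Lambda$.

Let $k$ be a multiple of $m$, and suppose that $\|z^k\|\le\|p^k\|/(4\Lambda)$. This holds for $k=0$, where $z^0=0$ and $p^0\ne0$. Then
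\[
\|x^{k+1}-JH^{-1}p^k\|\le\tfrac65\|z^k\|,\qquad p^{k+2}=(I-J)(H-B^{k+1})x^{k+1}.
\]
By A3, $(I-J)B^{k+1}J=0$. A direct computation gives $(I-J)HJH^{-1}p^k=-\frac{16}9p^k$. Therefore
\[
\|p^{k+2}\|\ge\tfrac{16}9\|p^k\|-\tfrac65(9+b)\|z^k\|\ge\big(\tfrac{16}9-\tfrac14\big)\|p^k\|\ge\tfrac32\|p^k\|.
\]
Moreover, $\|z^{k+2}\|\le\frac32\Lambda^2\|p^k\|\le\Lambda^2\|p^{k+2}\|$. By \eqref{silent} with $\delta=\dm$, the next $m-2$ iterations give $p^{k+m}=p^{k+2}$ and $\|z^{k+m}\|\le\|p^{k+m}\|/(4\Lambda)$. The claim follows by induction, since $9\|x^k\|\ge\|p^k\|-\|z^k\|$.
\end{proof}

The last example removes the upper safeguard. It uses a static network with small diagonal weights.

\begin{prop}\label{prop:noupper}
Consider \eqref{avg} with $n=2$, $a_1>a_2$, $x^0=a$, $B^k=0$ and
\[
W^k=\begin{pmatrix}w&1-w\\1-w&w\end{pmatrix},\qquad0<w\le\tfrac14.
\]
If $\dm\ge2w^2/(1-2w)$, then there is $c>0$ such that $|x_1^k-x_2^k|\ge c\,(1+\dm)^k$ for all $k\ge1$ and all step sizes $d_i^k\in[\dm,\infty)$.
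\end{prop}
\begin{proof}
Put $X=(-1)^k(x_1^k-x_2^k)$, $Z_1=(-1)^kz_1^k$ and $Z_2=(-1)^{k+1}z_2^k$. Further, let
\[
Z=Z_1+Z_2,\qquad Y=(1-w)X-wZ,\qquad s=d_1^kZ_1+d_2^kZ_2.
\]
We mark the values at iteration $k+1$ by a plus sign. From \eqref{it} and $z^{k+1}=W^kz^k+x^{k+1}-x^k$ we get $X^+=(1-2w)X+s$ and
\[
Z_1^+=d_1^kZ_1+Z_2+Y,\qquad Z_2^+=d_2^kZ_2+Z_1+Y,
\]
\[
Y^+=(1-4w)Y+(1-2w)s-2w^2Z.
\]
If $Z_1,Z_2,Y\ge0$, then $s\ge\dm Z$. The three inequalities therefore persist, and $Z^+\ge(1+\dm)Z+2Y$. Initially $Z_1=Z_2=0$ and $Y>0$, so $Z$ grows at least like $(1+\dm)^k$. Finally, $Y\ge0$ implies $X\ge wZ$.
\end{proof}

This example shows that the factor $\uw^2$ in Theorem~\ref{thm:conv} has the right order. It also explains why that theorem assumes A2 instead of \eqref{window}. Given $m$ and $\nu\in[\frac12,1)$, choose $w$ with $(1-2w)^m=\nu$. Then \eqref{window} holds, $w\le\frac14$, and $2w\le\ln(1/\nu)/m\le2(1-\nu)/m$. Every rule therefore diverges if $\dm\ge4(1-\nu)^2/m^2$. Under window contraction alone, no step-size rule improves on the order $1/m^2$ for DIGing.

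\section{Conclusions}
For DIGing and the unified EXTRA with $\dM<2/L$, the dependence of the safeguards in \cite{mjk} on the network cannot be removed by any step-size rule. This holds for each problem with at least three smooth strongly convex local costs that have no common minimizer. With weights bounded below, the critical step size has order $1/m$ for the best rule and for the worst rule alike.

Several questions remain open. We have not matched the constants in Corollary~\ref{cor} or their dependence on $n$. Our networks are deterministic, so the lower bounds say nothing about the independent random link failures simulated in \cite{mjk}. For the unified DIGing we have a problem on which safeguards independent of $m$ exist and one on which they do not, but no description of the boundary between the two cases.

\end{document}
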